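# RECURSIVE CLASSIFICATION FROM MISCLASSIFIED SAMPLES WITH NONSEPARABLE INTEGER FEATURES: RATIONAL AND IRRATIONAL NOISE LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Kashyap's algorithm for learning from labels $z=y\eta$, where the noise $\eta=\pm1$ has a known mean $\hat\eta$ with $0<|\hat\eta|<1$. We ask what the algorithm converges to when the features cannot separate the classes, even weakly. For finitely many patterns with integer features, the answer depends on whether $\hat\eta$ is rational.

If $\hat\eta$ is irrational, the weight vector divided by the gain has a limit law, and the frequency of errors converges with probability one. The limits are the same for all initial values and all regular gains with divergent sum. For every rational $\hat\eta$ and every gain $i^{-\gamma}$, $0<\gamma\le1$, there are problems with two features in which the frequency of errors has no limit and the majority vote of the iterates changes infinitely often. A problem with one feature shows that stochastic approximation at a sharp minimum need not have a limit law.

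## I. Introduction

The designer of a pattern classifier chooses the features before the separating function is known. Hence the two classes may be perfectly well defined although no linear combination of the features separates them. The training samples may also carry wrong labels. We are interested in recursive training when both difficulties are present.

Kashyap¹ corrected the perceptron recursion for wrong labels by dividing each observed label by the mean of the noise. He stated that, with decreasing gains and whatever the separating function, the recursion tends to a surface for which the misclassified patterns have zero mean. When the classes are not even weakly separable, however, the argument of Chow² shows that there is no such surface. The later guarantees for updates of this kind, such as those of Bylander³ and Diakonikolas et al.⁴, assume that the true classes are linearly separable.

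Several things are known without separability. Burton, Dehling and Venema⁵ treated the ordinary perceptron as a Markov chain. Gelfand et al.⁶ observed that bounded perceptron iterates satisfy the zero mean condition on time average. For decreasing gains, the closest work is that of Law, Walton and Yang⁷ on stochastic approximation at a sharp minimum. They proved exponential tail bounds for the error divided by the gain, and suggested in their Section 3.4 that this ratio probably converges in distribution. Arithmetic enters the work of Wei et al.⁸ on scalar quantile estimation with constant gain. There, rational quantile levels give a lattice chain with a unique stationary law, and irrational levels are left open.

These results do not say whether Kashyap's algorithm has a long-run error rate, or whether the majority vote of its iterates, in the sense of Freund and Schapire⁹, settles down. We answer this for integer features, such as binary attributes and their products. An irrational noise level guarantees a limit law and a long-run error rate. No rational noise level does. In particular, the convergence suggested in reference 7 is false in general.

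## II. Statement of the Problem

Pattern $x$ has probability $p_x$, true class $y_x=\operatorname{sgn}f(x)$ and feature vector $\varphi_x\in\mathbb R^n$. Different patterns may share a feature vector. We put $\operatorname{sgn}0=+1$. The label observed with the $i$th pattern is

$$z(i)=y_{x(i)}\,\eta(i),\qquad \eta(i)=\pm1. \tag{2.1}$$

Kashyap's criterion for the weight vector $\alpha$ is

$$\sum_x p_x\,[\,y_x-\operatorname{sgn}(\alpha^T\varphi_x)\,]\,\varphi_x=0. \tag{2.2}$$

Taking the scalar product with $\alpha$, we find that every solution is a zero of

$$L(\alpha)=\sum_x p_x\big(|\alpha^T\varphi_x|-y_x\alpha^T\varphi_x\big). \tag{2.3}$$

All the terms are nonnegative. Thus a solution must have $y_x\alpha^T\varphi_x\ge0$ for every pattern. We study the case in which no nonzero $\alpha$ has this property.

For a sequence of weights $\alpha(i)$, define the *vote* on pattern $x$ and the *error frequency* by

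$$g_N(x)=\frac1N\sum_{i\le N}\operatorname{sgn}(\alpha^T(i)\varphi_x),\qquad e_N=\frac1N\,\#\{i\le N:\ \operatorname{sgn}(\alpha^T(i)\varphi_{x(i)})\ne y_{x(i)}\}. \tag{2.4}$$

The problem is to decide whether these quantities converge, and whether the suitably scaled weights have a limit law.

## III. Algorithm

The algorithm of reference 1 is

$$\alpha(i+1)=\alpha(i)+\rho(i)\Big[\frac{z(i)}{\hat\eta}-\operatorname{sgn}(\alpha^T(i)\varphi_{x(i)})\Big]\varphi_{x(i)}. \tag{3.1}$$

It is a stochastic subgradient method for $L$. We call the gains *regular* if

$$\rho(i)>0,\qquad \sum_i\rho(i)=\infty,\qquad \frac{\rho(i)}{\rho(i+1)}=1+O(1/i). \tag{3.2}$$

The gains $i^{-\gamma}$ with $0\le\gamma\le1$ are regular. Those with $\gamma>1/2$ are also square summable, as Kashyap required. We make the following assumptions.

(A1) The patterns $x(i)$ are identically distributed, as are the noise variables $\eta(i)$, and all are independent. The mean $\hat\eta=E\eta$ obeys $0<|\hat\eta|<1$.

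(A2) There are finitely many patterns, each with $p_x>0$ and $\varphi_x\in\mathbb Z^n\setminus\{0\}$.

(A3) For every $\alpha\ne0$, some pattern has $y_x\alpha^T\varphi_x<0$.

Assumption (A1) allows either label to appear with any pattern. Assumption (A3) gives $L(\alpha)\ge c_0|\alpha|$ for some $c_0>0$. Decreasing gains therefore drive the weights toward zero, and the relevant variable is $\alpha(i)/\rho(i)$.

Assumption (A2) brings in the arithmetic. The sign term in (3.1) moves $\alpha(i)/\rho(i)$ by a lattice vector. When $\hat\eta$ is irrational, the label term spreads the position uniformly modulo the lattice. When $\hat\eta$ is rational, both terms lie in a common lattice. The position modulo that lattice is then moved only by the change in the gain, and it can rotate forever on the time scale $\log i$.

**Proposition 1.** Assume (A1)–(A3), and let $\hat\eta$ be irrational. There is a probability law $\mu^*$ on $\mathbb R^n$, with a bounded density, such that for every initial vector and every gain sequence obeying (3.2):

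(a) $\alpha(i)/\rho(i)$ converges in distribution to $\mu^*$.

(b) With probability one,

$$g_N(x)\to g(x)=\int\operatorname{sgn}(a^T\varphi_x)\,d\mu^*(a),\qquad e_N\to\tfrac12\sum_xp_x\,(1-y_xg(x)).$$

(c) $|g(x)|<1$ for every pattern, and $\sum_xp_x[y_x-g(x)]\varphi_x=0$.

Thus the limit is a random surface, which satisfies (2.2) in the mean.

**Proposition 2.** Let $\hat\eta$ be any rational number with $0<|\hat\eta|<1$. Let $\rho(i)=i^{-\gamma}$ with $0<\gamma\le1$.

(a) There is a problem with one feature, obeying (A1)–(A3), such that $\alpha(i)/\rho(i)$ does not converge in distribution when the recursion is started from $\alpha(i_0)=0$ at any sufficiently large index $i_0$.

(b) There are five patterns with two features, and a nonempty open set of probability vectors $p$, for which (A1)–(A3) hold and the following is true. For every initial vector, with probability one, $e_N$ does not converge, and a fixed pattern $x_0$ has

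$$\liminf_N g_N(x_0)<0<\limsup_N g_N(x_0).$$

The sequence $e_N$ does not converge in probability either.

**Corollary.** Fix $0<|\hat\eta|<1$ and a gain $i^{-\gamma}$ with $0<\gamma\le1$. The error frequency converges with probability one in every problem obeying (A1)–(A3) if and only if $\hat\eta$ is irrational.

## IV. Proof of the Propositions

We use three known devices: the exponential drift bound of Hajek¹⁰, as in reference 7; the removal of a quantizer by reduction modulo a lattice, familiar from sigma-delta modulation¹¹; and averaging by occupation measures, as in Kurtz¹².

### A. Preliminary estimates

Replacing $(z,\hat\eta)$ by $(-z,-\hat\eta)$ if necessary, we take $\hat\eta>0$. Let

$$u=\frac1{\hat\eta}-1,\qquad v=\frac1{\hat\eta}+1,\qquad a_i=\frac{\alpha(i)}{\rho(i)},\qquad \epsilon_i=\frac{\rho(i)}{\rho(i+1)}-1.$$

Write $h_a(x)=\operatorname{sgn}(a^T\varphi_x)$ and $h_i=h_{a_i}$. Then (3.1) becomes

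$$a_{i+1}=(1+\epsilon_i)(a_i+\Delta_i),\qquad \Delta_i=\big[z(i)/\hat\eta-h_i(x(i))\big]\varphi_{x(i)}. \tag{4.1}$$

If the decision on the presented pattern is $h$, the step is $uh\varphi$ when the label agrees with $h$ and $-vh\varphi$ otherwise. Its length is at most $B=v\max_x|\varphi_x|$.

To allow for ties, let $\Sigma$ be the closure of the set of pairs $(a,h_a)$. On $\Sigma$ we have $h(x)a^T\varphi_x=|a^T\varphi_x|$. Define

$$QF(a,h)=E\,F\big(a+[z/\hat\eta-h(x)]\varphi_x\big),\qquad PF(a)=QF(a,h_a).$$

The function $QF$ is continuous on $\Sigma$ whenever $F$ is continuous. The operator $P$ is the transition kernel for constant gain.

We have $|a+\Delta|\le|a|+a^T\Delta/|a|+B^2/(2|a|)$ and $E\,a^T\Delta=-L(a)\le-c_0|a|$. So a step lowers the norm by at least $c_0/2$ on average when $|a|>R=B^2/c_0$. Since the steps are bounded, $V(a)=e^{\lambda|a|}$ with a small $\lambda>0$ satisfies

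$$QV\le\beta V+C\quad\text{on }\Sigma,\qquad \beta<1. \tag{4.2}$$

The constants depend only on $B$ and on a lower bound for $c_0$. The letter $C$ may change from line to line.

**Lemma 1.** Let the gains obey (3.2).

(i) With probability one, $|a_i|\le\log^2i$ for all large $i$. If the recursion starts from zero at index $j$, the probability that this holds for all $i\ge j$ tends to one as $j\to\infty$.

(ii) The laws of the $a_i$ are tight.

(iii) With probability one, $\sup_N N^{-1}\sum_{i\le N}|a_i|^2<\infty$.

*Proof.* Fix a large $j$, and let $\tau$ be the first $i\ge j$ with $|a_i|\le R$. Until then, $|\alpha(i)|$ decreases by at least $c_0\rho(i)/2$ per step in conditional mean. Since $\sum\rho(i)=\infty$, the time $\tau$ is finite almost surely.

Let $\sigma$ be the first $i>\tau$ with $|a_i|>\log^2i$. For $\tau\le i<\sigma$, the factor $1+\epsilon_i$ changes the norm by $O(i^{-1}\log^2i)$. On this event, therefore,

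$$E[V(a_{i+1})\mid\text{past}]\le\beta'V(a_i)+C,\qquad\beta'<1.$$

It follows that $Y_i=E[V(a_i);\ \tau\le i\le\sigma]$ obeys $Y_{i+1}\le\beta'Y_i+C+e^{\lambda R}$. Thus $Y_i\le C$, uniformly in $i$ and $j$. Consequently

$$\Pr(\sigma<\infty)\le C\sum_{i\ge j}e^{-\lambda\log^2i},$$

which tends to zero as $j\to\infty$. This proves (i). Statement (ii) follows from

$$\Pr(|a_i|>t)\le\Pr(\tau>i)+\Pr(\sigma<\infty)+Ce^{-\lambda t}.$$

For (iii), put $U_i=V(a_i)^{1/2}$. On $\{\tau\le i<\sigma\}$, Jensen's inequality bounds the conditional mean of $U_{i+1}$ by $\sqrt{\beta'}\,U_i+C$. The corresponding martingale differences, restricted to these events, have variances at most $Y_{i+1}$. Their averages therefore tend to zero almost surely. Summing gives $(1-\sqrt{\beta'})\sum_{i\le N}U_i=O(N)$ on $\{\sigma=\infty\}$. Now let $j\to\infty$. ∎

By (4.1) and Lemma 1(i), $\sum_{i\le N}\Delta_i=O(\log^3N)$. The strong law for bounded martingale differences then gives, with probability one,

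$$\sum_xp_x[y_x-g_N(x)]\varphi_x\to0,\qquad 1-2e_N-\sum_xp_xy_xg_N(x)\to0. \tag{4.3}$$

Call a probability law $\nu$ on $\Sigma$ *balanced* if $\int QF\,d\nu=\int F(a)\,d\nu$ for all bounded continuous $F$. Its $a$-marginal is then stationary for the chain which draws $h$ from its conditional law given $a$ and takes one step. Iterating (4.2) for this chain gives

$$\int\min(V,t)\,d\nu\le\int\min\Big(\beta^kV+\frac C{1-\beta},\ t\Big)d\nu.$$

Letting $k\to\infty$ and then $t\to\infty$, we get

$$\int V\,d\nu\le C/(1-\beta)\quad\text{for every balanced }\nu. \tag{4.4}$$

In particular, the balance identity extends to functions of polynomial growth.

For bounded Lipschitz $F$, equation (4.1) gives

$$F(a_{i+1})-F(a_i)=QF(a_i,h_i)-F(a_i)+\xi_i+O\big((1+|a_i|)/i\big), \tag{4.5}$$

where the $\xi_i$ are bounded martingale differences. With probability one, $\sum\xi_i/i$ converges for every $F$ in a fixed countable family which determines measures. Average (4.5) over $i\le N$ and use Kronecker's lemma and Lemma 1(iii). We find that, almost surely, the empirical laws $N^{-1}\sum_{i\le N}\delta_{(a_i,h_i)}$ are tight and all their limit points are balanced.

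### B. Proof of Proposition 1

Let $\Lambda\subset\mathbb Z^n$ be the lattice generated by the $\varphi_x$. It has full rank by (A3). Since $z-h$ is even,

$$\Delta_i\equiv u\,z(i)\,\varphi_{x(i)}\pmod{2\Lambda}. \tag{4.6}$$

The right side does not depend on the weights.

Let $\chi$ be a nontrivial character of the torus $\mathbb R^n/2\Lambda$. For some pattern $x$, we have $\chi(t\varphi_x)=\exp(\pi\sqrt{-1}\,kt)$ with a nonzero integer $k$. As $u$ is irrational, $\chi(u\varphi_x)\ne\chi(-u\varphi_x)$. Both labels have positive probability, so

$$r_\chi=E\,\chi(uz\varphi_x)\quad\text{satisfies}\quad|r_\chi|<1. \tag{4.7}$$

Call a law on $\mathbb R^n$ *flat* if its image on the torus is uniform. A flat law has a density bounded by the reciprocal of the volume of the torus.

**Lemma 2.** If $\mathcal M$ is a tight family of flat laws, then

$$\sup_{\mu,\mu'\in\mathcal M}\|\mu P^k-\mu'P^k\|_{TV}\to0\qquad(k\to\infty).$$

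*Proof.* Choose $a\sim\mu$ and $a'\sim\mu'$ with the same image on the torus, and feed the same samples to both runs. Their difference $D=a'-a$ remains in $2\Lambda$. We claim that for every $r$ there is a $J$ such that, whenever $|a|,|a'|\le r$, some sequence of at most $J$ samples makes the runs equal.

Write $D=2\sum_xk_x\varphi_x$ with integers $k_x$ and with $\sum|k_x|$ minimal. If $D\ne0$, then

$$0<|D|^2=2\sum_xk_xD^T\varphi_x.$$

So $k_xD^T\varphi_x>0$ for some $x$. Exchanging the runs if necessary, we have $k_x>0$ and $D^T\varphi_x\ge2$. We present only this pattern. Put

$$t=\frac{a^T\varphi_x}{|\varphi_x|^2},\qquad t'=\frac{a'^T\varphi_x}{|\varphi_x|^2},\qquad d=\frac2{\max_x|\varphi_x|^2}.$$

Then $t'-t\ge d$ and $d<v$. While the two decisions agree, $D$ does not change. We steer the runs to $t<0\le t'$, if they are not there already.

Suppose $t\ge0$. Since $u/v$ is irrational, there is a $j\ge0$, bounded independently of $t$, with $t+ju\in[-d,0)+v\mathbb Z$. Give the label $+1$ for $j$ steps, each of which adds $u$ to $t$. Then give the label $-1$, which subtracts $v$, until $t$ becomes negative. At that moment $t\in[-d,0)$, so $t'\ge0$.

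Suppose instead that $t'<0$. Give the label $-1$ until $t'\in[0,d)+v\mathbb Z$, and then the label $+1$ until $t'\ge0$. At that moment $t<0$.

One more presentation of $x$ now replaces $D$ by $D-2\varphi_x$, which lowers $\sum|k_x|$. Only finitely many $D$ have $|D|\le2r$, and the length of each stage is bounded in terms of the current norms. The claim follows.

By (4.2), we can choose $r$ so that $V(a)+V(a')$ decreases by at least one in mean outside $\{|a|,|a'|\le r\}$. The expected time to enter this set is at most $V(a)+V(a')$. After each entry, the runs meet within $J$ steps with probability bounded below. If they do not meet, their norms are at most $r+JB$. Hence the expected meeting time is at most $V(a)+V(a')+C$. Markov's inequality and tightness finish the proof. ∎

For a balanced law, (4.6) gives $\int\chi\,d\nu=r_\chi\int\chi\,d\nu$. By (4.7), its $a$-marginal is flat. Ties then have probability zero, so $h=h_a$ almost surely and the marginal is stationary for $P$.

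Balanced laws exist by Part A. By Lemma 2, $P$ has only one flat stationary law, which we call $\mu^*$. Hence the empirical laws converge almost surely to the law of $(a,h_a)$ with $a\sim\mu^*$. Together with (4.3), this proves (b) and the equation in (c).

From any state, finitely many presentations of $x$ with the label opposite to the current decision reverse that decision. By stationarity, both decisions have positive $\mu^*$-probability. Thus $|g(x)|<1$.

For (a), let $\mathcal M$ be the set of weak limit points of the laws of $a_i$. It is nonempty and tight by Lemma 1(ii). Since $\epsilon_i(a_i+\Delta_i)\to0$ in probability,

$$E\chi(a_{i+1})=r_\chi E\chi(a_i)+o(1).$$

Therefore $E\chi(a_i)\to0$, and every member of $\mathcal M$ is flat.

Suppose the law of $a_{i_j}$ tends to $\mu$. Along a subsequence, the law of $a_{i_j-1}$ tends to some $\mu'\in\mathcal M$. For bounded Lipschitz $F$, the function $PF$ is continuous outside finitely many hyperplanes, and these are $\mu'$-null. So $\mu=\mu'P$. It follows that $\mathcal M\subset\mathcal MP^k$ for every $k$. Lemma 2, applied to $\mathcal M\cup\{\mu^*\}$, gives $\mathcal M=\{\mu^*\}$. This proves Proposition 1.

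### C. Proof of Proposition 2(a)

Now let $\hat\eta$ be rational and $\rho(i)=i^{-\gamma}$. Define $\ell>0$ by $u\mathbb Z+v\mathbb Z=\ell\mathbb Z$. Every step lies in $\ell\Lambda$. The *phase* $\theta_i=a_i-\sum_{j<i}\Delta_j$ therefore satisfies

$$\theta_i\equiv a_i\pmod{\ell\Lambda},\qquad \theta_{i+1}-\theta_i=\big(\gamma/i+O(i^{-2})\big)\,a_{i+1}. \tag{4.8}$$

Consider two patterns, both with the scalar feature $\varphi=1$. Their classes are $\pm1$ and their probabilities are $(1\pm\kappa)/2$, where $0<\kappa<1$. Write $a=\ell K+b$ with $K\in\mathbb Z$ and $0\le b<\ell$. Under $P$, the remainder $b$ is fixed and $K$ is a Markov chain whose kernel does not depend on $b$.

This chain is irreducible. From $K\ge0$ its steps are $u/\ell$ and $-v/\ell$, which are coprime. By going up first and down afterwards, it can reach every integer $\ge-1$. Likewise, from $K<0$ it can reach every integer $\le0$.

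By (4.2), the chain has a unique stationary law $q_\kappa$. Let $m=m(\kappa)$ be the mean of $\ell K$ under this law. Uniqueness and (4.4) imply that $q_\kappa$ and $m(\kappa)$ are continuous in $\kappa$.

We must exclude the possibility that the phase sticks at a multiple of $\ell$, where ties occur. Put

$$M=M(\kappa)=\frac{u^2}{4(1-\kappa)}-2v^2,$$

and define $\kappa_0\in(0,1)$ by $M(\kappa_0)=1$.

**Lemma 3.** Let $\kappa_0\le\kappa<1$, and put

$$W(a)=\frac{((a+v)^+)^2}{2(1-\kappa)}-((v-a)^+)^2+(v^2+M)\,a.$$

Then $a+QW-W\ge M$ on $\Sigma$. Hence every balanced law has mean at least $M$, and $m(\kappa)\ge M(\kappa)\ge1$.

*Proof.* The middle term of $W$, including its sign, is continuously differentiable with second derivative at least $-2$. Its mean increment is therefore at least $2(v-a)^+E\Delta-v^2$.

If $h=+1$, then $a\ge0$ and $E\Delta=\kappa-1$. The mean increments of the three terms are at least

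$$-a-v+2M+4v^2,\qquad -2v-v^2,\qquad -v^2-M.$$

Their sum is at least $M-a$, because $v>2$.

If $h=-1$, then $a\le0$ and $E\Delta=1+\kappa$. The first term is convex and nondecreasing, so its mean increment is nonnegative. The other two have mean increments at least $2(v-a)-v^2$ and $v^2+M$. The sum is again at least $M-a$. ∎

Fix $\kappa\in[\kappa_0,1)$ and define the increasing bi-Lipschitz function

$$\Psi(\theta)=\int_0^\theta\frac{dt}{m+(t\bmod\ell)}.$$

We show that, with probability tending to one as $i_0\to\infty$,

$$\sup_{i\ge i_0}\big|\Psi(\theta_i)-\gamma\log(i/i_0)\big|=O(i_0^{-1/6}). \tag{4.9}$$

For the chain started at $K$, let $H(K)$ be the expected sum of $\ell K_j-m$ over the times $j\ge0$ which precede its first visit to zero at a positive time. Then $H(0)=0$, and

$$H-PH=\ell K-m,\qquad H(K)=O(1+K^2).$$

To see the bound, note that $K^2$ has drift at most $-c(1+|K|)$ outside a finite set, for some $c>0$. This bounds the sum up to entry into that set. The remaining expected sum is bounded because $q_\kappa$ has a finite first moment. We regard $H$ as a function of $a$ through $K=\lfloor a/\ell\rfloor$.

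Divide time into blocks $I_k=\{i:\ k^2\le i<(k+1)^2\}$. For $F=W$ and $F=H$, Azuma's inequality gives

$$\Big|\sum_{i\in I_k}\big[F(a_i+\Delta_i)-PF(a_i)\big]\,1\{|a_i|\le\log^2i\}\Big|\le k^{2/3}, \tag{4.10}$$

except with probability at most $2\exp(-ck^{1/3}/\log^8k)$. We work on the event that (4.10) holds for all complete blocks and $|a_i|\le\log^2i$ for all $i\ge i_0$. By Lemma 1(i), its probability tends to one.

By (4.8), the phase moves by at most $r_k=Ck^{-1}\log^2k$ within $I_k$, and

$$\theta_{(k+1)^2}-\theta_{k^2}=\gamma k^{-2}\sum_{i\in I_k}a_i+O(k^{-2}\log^2k). \tag{4.11}$$

Also, $W(a_{i+1})-W(a_i+\Delta_i)=O(k^{-2}\log^4k)$. Summing Lemma 3 over the block and using (4.10), we get $\sum_{I_k}a_i\ge2k-O(k^{2/3})$. Thus, for large $i_0$, every complete block advances the phase by at least $\gamma/k$.

Call a block *ordinary* if $\theta_{k^2}$ is farther than $r_k$ from $\ell\mathbb Z$. The phase crosses no multiple of $\ell$ in such a block, so $H(a_{i+1})=H(a_i+\Delta_i)$ throughout it. With $b=\theta_{k^2}\bmod\ell$, inequality (4.10) for $H$ gives

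$$\sum_{i\in I_k}a_i=2k(m+b)+O(k^{2/3}).$$

By (4.11), $\Psi(\theta_i)$ increases by $2\gamma/k+O(k^{-4/3})$ over the block. So does $\gamma\log i$.

It remains to count the other blocks. For $J\le k<2J$, the phase travels a distance $O(\log^2J)$, so it comes near $O(\log^2J)$ multiples of $\ell$. Since each block advances it by at least $\gamma/(2J)$, only $O(\log^2J)$ blocks begin within $r_k$ of any one multiple. Each such block changes $\Psi(\theta_i)-\gamma\log i$ by $O(J^{-1}\log^2J)$. Their total contribution is $O(J^{-1}\log^6J)$.

An incomplete block contributes $O(r_k)$. Summing the errors over $k\ge\sqrt{i_0}$ and over dyadic $J$ proves (4.9).

Let $\bar\theta_i=\Psi^{-1}(\gamma\log(i/i_0))$. For large $i_0$, equations (4.8) and (4.9) give

$$\big|E\cos(2\pi a_i/\ell)-\cos(2\pi\bar\theta_i/\ell)\big|\le\tfrac12\qquad\text{for all }i\ge i_0.$$

The sequence $\bar\theta_i$ tends to infinity with increments tending to zero. Hence $E\cos(2\pi a_i/\ell)$ has upper limit at least $1/2$ and lower limit at most $-1/2$. This proves Proposition 2(a).

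### D. Proof of Proposition 2(b)

We first describe the slow motion in an arbitrary problem with rational $\hat\eta$. A *trajectory* consists of a continuous path $\theta:\mathbb R\to\mathbb R^n$ and a measurable family of laws $\nu_s$ on $\Sigma$. We require that, for almost every $s$, the law $\nu_s$ be balanced and carried by $\{a\in\theta(s)+\ell\Lambda\}$, and that

$$\theta(t)-\theta(0)=\gamma\int_0^t\!\int a\,d\nu_s\,ds. \tag{4.12}$$

By (4.4), the path is Lipschitz. The vote of the trajectory is the continuous function

$$G_x(t)=\int_{-\infty}^te^{s-t}\int h(x)\,d\nu_s\,ds.$$

**Lemma 4.** (i) With probability one, every sequence of integers $N\to\infty$ has a subsequence along which $g_{\lfloor Ne^t\rfloor}(x)\to G_x(t)$ for all $t$ and $x$, for some trajectory.

(ii) Keep the features and classes fixed, and let $p^{(k)}\to p$. The vector $p$ may have zero entries, provided its support obeys (A3). Any sequence of trajectories for the $p^{(k)}$ has a subsequence whose votes converge pointwise to those of a trajectory for $p$.

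*Proof.* (i) Consider the measures

$$\Gamma_N=\sum_i i^{-1}\,\delta_{(\log(i/N),\,a_i,\,h_i)}.$$

On bounded time intervals, their time marginals tend to Lebesgue measure, and their integrals of $|a|^2$ are bounded by Lemma 1(iii). So a subsequence converges to a measure $ds\,\nu_s$. On such intervals, the convergence extends to continuous functions of linear growth in $a$.

Multiply (4.5) by $i^{-1}\zeta(\log(i/N))$, where $\zeta$ is smooth with compact support, and sum over $i$. The left side tends to zero by summation by parts. So does the martingale term, because $\sum\xi_i/i$ converges. The error term also tends to zero. Thus

$$\int\zeta(s)\int(QF-F)\,d\nu_s\,ds=0,$$

and almost every $\nu_s$ is balanced.

Subtract from the path $s\mapsto\theta_{\lfloor Ne^s\rfloor}$ a vector of $\ell\Lambda$ which keeps its value at zero bounded. By (4.8), a further subsequence converges to a path obeying (4.12). The convergence is locally uniform, since the Cauchy–Schwarz inequality bounds increments over a time $\delta$ by $O(\sqrt\delta)+o(1)$. As $a_i\equiv\theta_i$, the distance from $a-\theta(s)$ to $\ell\Lambda$ has integral zero in the limit. We have obtained a trajectory.

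Finally, $g_N(x)=\int_{s\le0}e^sh(x)\,d\Gamma_N$, and the times $s<-T$ contribute at most $e^{-T}$. Hence $g_N(x)\to G_x(0)$. The same argument applies to every $t$.

(ii) Apply the same compactness argument to the measures $ds\,\nu^{(k)}_s$ and their paths. Bound (4.4) holds uniformly for large $k$ and replaces Lemma 1(iii). Balance passes to the limit because, for bounded $F$, the function $QF$ depends continuously on $p$ in the supremum norm. ∎

We now construct the example. Two patterns of opposite classes have the feature vector $(1,0)$. Two more, also of opposite classes, have $(0,1)$. The fifth pattern $x_0$ has feature vector $(1,-1)$, class $+1$ and probability $p_0$. Let $w_j$ be the total probability of the $j$th pair, and let $\kappa_j$ be its conditional mean class. The first four patterns ensure (A3), and $\Lambda=\mathbb Z^2$. We write $G$ for $G_{x_0}$.

First take $p_0=0$, $w_1=w_2=1/2$ and $\kappa_1,\kappa_2\in[\kappa_0,1)$. Each coordinate of a balanced law is then balanced for the problem of Part C. By Lemma 3, every trajectory has $\theta_j'\ge\gamma$ almost everywhere. So $b_j(s)=\theta_j(s)\bmod\ell$ vanishes only at isolated times.

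For almost every $s$, therefore, the first four patterns have no ties under $\nu_s$. Writing $a_j=\ell K_j+b_j(s)$, the pair $(K_1,K_2)$ is stationary for the chain which moves one randomly chosen coordinate. This chain is irreducible, and its stationary law is $q_{\kappa_1}\times q_{\kappa_2}$.

With $m_j=m(\kappa_j)$, equation (4.12) now reads $\theta_j'=\gamma(m_j+b_j)$. Its solutions are

$$b_j(s)=m_j\big(e^{\gamma T_j\psi_j(s)}-1\big),\qquad \psi_j(s)=\frac{s-s_j}{T_j}\bmod1,\qquad T_j=\frac1\gamma\log\Big(1+\frac\ell{m_j}\Big), \tag{4.13}$$

where $s_1,s_2$ are constants. The decision on $x_0$ is the sign of $\ell(K_1-K_2)+b_1-b_2$. So, for almost every $s$ with $b_1(s)\ne b_2(s)$,

$$\int h(x_0)\,d\nu_s=A+A'\operatorname{sgn}\big(b_1(s)-b_2(s)\big), \tag{4.14}$$

where $A=\Pr(K_1>K_2)-\Pr(K_1<K_2)$ and $A'=\Pr(K_1=K_2)>0$.

The function $m(\kappa)$ is continuous, and it tends to infinity as $\kappa\to1$ by Lemma 3. Let $\kappa_1$ be the largest $\kappa$ with $m(\kappa)=m(\kappa_0)$. Then $T_2\ne T_1$ whenever $\kappa_2>\kappa_1$. Choose $\delta>0$ with

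$$\frac{\delta T_1}{1-e^{-T_1}}\le\frac14.$$

We claim that, if $\kappa_2>\kappa_1$ is close enough to $\kappa_1$, every trajectory satisfies

$$\psi_1(t)-\psi_2(t)\equiv\pm\delta\pmod1\quad\Longrightarrow\quad\pm G(t)>0. \tag{4.15}$$

Suppose this fails for the plus sign along a sequence $\kappa_2\downarrow\kappa_1$. Shift time so that $t=0$, and pass to a subsequence along which $\psi_2(0)$ converges. The functions (4.13) then converge almost everywhere. In the limit, $A=0$, $A'>0$ and $\psi_1\equiv\psi_2+\delta$, and each $b_j$ is the same strictly increasing function of $\psi_j$.

Thus, in the limit, $b_1>b_2$ when $\psi_2<1-\delta$, and $b_1<b_2$ otherwise. The latter times have length $\delta T_1$ in each period. Their weight under $e^s\,ds$ on $s\le0$ is at most $1/4$. By (4.14) and dominated convergence, $G(0)$ tends to a limit at least $A'/2>0$. This is a contradiction. The minus sign is treated in the same way, and (4.15) follows.

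Fix such a $\kappa_2$. Since $T_1\ne T_2$, the difference $\psi_1-\psi_2$ takes every value modulo one. Hence every trajectory has

$$\inf_tG(t)<0<\sup_tG(t). \tag{4.16}$$

Property (4.16) persists for all probability vectors near this one. Otherwise Lemma 4(ii) would produce a trajectory for this vector with $G\le0$ everywhere or with $G\ge0$ everywhere. The nearby vectors with $p_0>0$ form the required open set. For them, Lemma 4(i) and (4.16) prove the assertion about $g_N(x_0)$.

To treat $e_N$, let $g^{(j)}_N$ be the common vote on the $j$th pair. The first relation in (4.3) gives

$$w_1g_N^{(1)}=w_1\kappa_1+p_0(1-g_N(x_0))+o(1),\qquad w_2g_N^{(2)}=w_2\kappa_2-p_0(1-g_N(x_0))+o(1).$$

Substituting in the second relation, we get

$$1-2e_N=\text{constant}+p_0(1-\kappa_1+\kappa_2)\,g_N(x_0)+o(1). \tag{4.17}$$

The coefficient of $g_N(x_0)$ is positive, so $e_N$ diverges with probability one.

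Suppose finally that $e_N$ converged in probability. Along some subsequence, we would have $e_{\lfloor Ne^t\rfloor}-e_N\to0$ almost surely for all rational $t$. Lemma 4(i) and (4.17) would then give a trajectory with constant $G$, contrary to (4.16). This proves Proposition 2.

## V. Discussion

Under (A1)–(A3), no single surface satisfies Kashyap's criterion. With an irrational noise level, the algorithm reaches a random surface which satisfies it in the mean. A constant gain obeys (3.2), so decreasing the gain changes neither this surface nor the long-run error rate.

With a rational noise level, the decrease of the gain itself can sustain an oscillation. The averaged form of the criterion, the first relation in (4.3), holds throughout, so monitoring that criterion will not reveal the oscillation.

Proposition 2(a) also concerns stochastic approximation in general. Its recursion is a stochastic subgradient method for $|\alpha|-\kappa\alpha$, with bounded unbiased subgradients. Starting at index $i_0$ amounts to using gains $(t+i_0)^{-\gamma}$. For large $i_0$, a projection onto $[-1,1]$ would never act on the event used in the proof. The example therefore lies within the setting of reference 7.

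The arithmetic that matters is that of the number used in (3.1). Suppose $\hat\eta$ is replaced there by a sufficiently close irrational number $\eta'$. The drift bound (4.2) survives, and the proof of Proposition 1 applies, with $y_x\hat\eta/\eta'$ in place of $y_x$ in part (c). In exact arithmetic, an arbitrarily small change of this kind restores convergence.

Proposition 1 gives no rate of convergence. Proposition 2 supplies examples for each rational noise level, but does not assert that every problem oscillates, and we have not estimated the amplitude in part (b). We have not treated features outside a lattice, or problems which are weakly but not strictly separable.
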